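\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Xvec}{\boldsymbol{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Emom}{E_{\mathrm{mom}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
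\newtheorem{remark}{Remark}

\title{Tail Exponents of Guesswork with\\ Adaptively Chosen Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An attacker probes the characters of an i.i.d.\ password through noisy channels, choosing each position and channel adaptively, and then guesses the password. For finite alphabets, finitely many channels and a fixed probing budget per character, we determine the optimal exponents of the positive moments and of both tails of the number of guesses. For the moments and the lower tail, the characters can be probed independently. For the upper tail this fails, and the exponent can exceed the best bound obtainable from moments by an arbitrarily large factor. We show that the upper-tail exponent is the value of a game on types whose length does not depend on the password length. It is attained by always giving the same probe to characters with the same history. When the posteriors are uniform on their supports, the game reduces to a Bellman recursion with a convex envelope at each step. If the characters also share a common budget, we determine the moment and lower-tail exponents.
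\end{abstract}

\section{Introduction} \label{sec: intro}

An attacker who can test one candidate for a secret at a time does best by going from the most probable candidate to the least probable. The number $G$ of tests needed is the guesswork, introduced by Massey~\cite{massey}. When the secret is an i.i.d.\ string of length $n$ observed through a memoryless channel, Arikan~\cite{arikan} found the growth rate of every positive moment of $G$. Large-deviation principles followed in the work of Christiansen and Duffy~\cite{cd}, Beirami et al.~\cite{beirami} and Li~\cite{li}. Recently, Girish, Motter and Telatar~\cite{gmt} used the method of types to compute the exponents of $\Pr\{G \gtrless 2^{nh}\}$ with side-information explicitly, and applied them to password guessing. In their setting the moments determine the upper tail: Markov's inequality applied to Arikan's bound gives the exact exponent~\cite[Remark~1]{gmt}.

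These results treat the side-information as given. In a side-channel attack, however, the attacker decides what to measure next after seeing the earlier measurements. Such attacks were modelled by K\"opf and Basin~\cite{kb} and studied further in~\cite{vs,bp}, in terms of quantities such as the expected guesswork or the success rate for a secret of fixed size. We ask for the tail exponents against such an attacker. The lower tail gives the chance that a search of size $2^{nh}$ succeeds when it is too small. The upper tail gives the chance that it fails when it is large enough.

Related problems point in different directions. With a separate query budget for each of several independent instances, decision trees obey product theorems~\cite{nrs,shaltiel}. Adaptivity does not improve the exponents for discriminating two classical channels~\cite{hayashi}, and feedback does not beat the sphere-packing exponent of a discrete memoryless channel~\cite{nakiboglu}. On the other hand, adaptivity matters in controlled sensing with several hypotheses~\cite{nav} and in fixed-budget best-arm identification~\cite{kth}. There, the cited works give bounds on the exponent, or describe it by games with an unbounded number of rounds.

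In this paper, we show that adaptivity across characters matters for guesswork, and that the exponent nevertheless has a finite-dimensional description. Each character may be probed a bounded number of times, and probes of different characters may be interleaved arbitrarily. The moments and the lower tail follow from a standard dynamic program (Proposition~\ref{prop: moments}). Our main result is the exact upper-tail exponent (Theorem~\ref{thm: upper}). It rests on a statement about independent controlled processes in general: for a convex penalty on the final type, nothing is gained in the exponent by treating two processes with the same history differently (Theorem~\ref{thm: groups}). When the posteriors are uniform on their supports, we reduce the formula to a one-parameter recursion (Theorem~\ref{thm: envelope}).

The moment bound turns out to be exact for attackers who never return to a character (Corollary~\ref{cor: onepass}). Returning just once can multiply the exponent by an arbitrarily large factor (Proposition~\ref{prop: gap}). Finally, we find the moment and lower-tail exponents under a budget shared by all characters (Theorem~\ref{thm: shared}). We do not determine the upper tail in that last model.

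\section{Preliminaries}

We fix notation, describe the attacker, and then estimate the guesswork that remains once probing has ended.

\subsection{Notation}

Logarithms are to base $2$, except for $\ln$. The set of distributions on a finite set $\calX$ is $\calP(\calX)$. We write $H$ for entropy, $D$ for KL divergence and $d(\cdot\|\cdot)$ for binary divergence. For vectors $f,m$ we put $\ip{f}{m}=\sum_v f(v)m(v)$. The Euclidean norm is $\|\cdot\|$, and $\indic_v$ is the unit vector at $v$. A vector of masses on a subset is extended by zero.

Two standard facts are used repeatedly. The first is the Gibbs identity
\begin{equation} \label{eqn: gibbs}
\min_{Q}\,\big[D(Q\|K)+\ip{f}{Q}\big]=-\log\sum_w K(w)2^{-f(w)}.
\end{equation}
The second is the minimax theorem~\cite{sion}: if a continuous real function $F(x,y)$ is convex in $x$ on a compact convex set and concave in $y$ on a convex set, then $\min_x\sup_yF=\sup_y\min_xF$.

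\subsection{Probing and guessing} \label{sec: model}

Let $\calX,\calY,\calA$ be finite sets. The password $\Xvec=(X_1,\dots,X_n)$ is i.i.d.\ with law $P\in\calP(\calX)$. Applying a \emph{probe} $a\in\calA$ to a character of value $x$ returns $y\in\calY$ with probability $W_a(y|x)$, with fresh noise each time.

The \emph{history} of a character is the list $v=(a_1,y_1,\dots,a_j,y_j)$ of its probes and their outputs. The empty history is $o$. Each history has a set $\calA(v)\subseteq\calA$ of permitted probes, which is empty once $j$ reaches a fixed number $k$. For example, $\calA(v)$ may consist of the probes whose cost fits in what remains of that character's budget. The permitted histories of positive likelihood form a finite tree $\calV$, whose set of leaves is $\calL=\{v:\calA(v)=\emptyset\}$. None of these objects depends on $n$.

Let $p_v$ be the posterior of a character with history $v$, and let $\ch(v,a)$ be the set of children of $v$ under probe $a$. The child $w=(v,a,y)$ has probability
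\[
K_{v,a}(w)=\sum_x p_v(x)W_a(y|x)>0.
\]

A \emph{strategy} repeatedly selects a character and a permitted probe, as a possibly random function of everything observed so far. Afterwards the attacker guesses $\Xvec$ in decreasing order of posterior probability, using $G$ guesses. Extra observations can be ignored, so we may assume that probing continues until every history is a leaf.

A \emph{plan} $\pi$ is a deterministic strategy for a single character. There are finitely many plans. We write $P_\pi$ for the joint law of the character $X$ and its final history $V$ under $\pi$.

The attacker's choices contribute a factor to the likelihood that does not depend on the password. Given the full transcript, the characters are therefore independent, and a character with history $v$ has law $p_v$. We call the characters that share a history a \emph{group}. Probing a member of group $v$ with $a$ moves it to a group $w$ drawn from $K_{v,a}$, whatever else has been observed. We write $N$ for the final vector of group sizes. The conditional law of $G$ given the transcript depends only on $N$.

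\subsection{Method of types}

There are at most $(n+1)^{|\calX|}$ types of sequences in $\calX^n$. The class of type $Q$ has at most $2^{nH(Q)}$ elements and has probability at most $2^{-nD(Q\|P)}$ under $P$. Both bounds are tight up to the factor $(n+1)^{|\calX|}$~\cite{ck}. For $\rho\geq-1$, define
\begin{equation} \label{eqn: psi}
\psi_v(\rho)\coloneqq\max_{q\in\calP(\supp p_v)}\big[\rho H(q)-D(q\|p_v)\big]
=(1+\rho)\log\sum_xp_v(x)^{1/(1+\rho)},
\end{equation}
where the last expression means $\log\max_xp_v(x)$ at $\rho=-1$. This function is convex and vanishes at $0$. For $m\in\bbR_+^{\calL}$, let
\begin{align}
g_h(m)&\coloneqq\sup_{\rho\geq0}\sum_vm(v)\big(\rho h-\psi_v(\rho)\big) \label{eqn: g}\\
&=\min\Big\{\sum_vm(v)D(q_v\|p_v):\ \sum_vm(v)\big(H(q_v)-h\big)\geq0\Big\}. \label{eqn: gprimal}
\end{align}
Here $q_v\in\calP(\supp p_v)$, the minimum of the empty set is $\infty$, and the equality follows from the minimax theorem. For a distribution $m$, this is the upper-tail exponent for side-information of a given type found in~\cite[Theorem~1]{gmt}. We need a version that is uniform in the type.

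\begin{lemma} \label{lem: types}
For $\rho>0$, $s\in[0,1]$, $t\geq1$ and all $h$,
\begin{gather}
(1+n\ln|\calX|)^{-\rho}\,2^{\ip{\psi(\rho)}{N}}\leq\bbE[G^\rho\mid N]\leq2^{\ip{\psi(\rho)}{N}}, \label{eqn: arikan}\\
\Pr\{G\leq t\mid N\}\leq t^s\,2^{\ip{\psi(-s)}{N}}, \label{eqn: holder}\\
\Pr\{G>2^{nh}\mid N\}\leq2^{-g_h(N)}. \label{eqn: tailup}
\end{gather}
There is also a constant $\kappa$, independent of $n$, $N$ and $h$, such that
\begin{equation} \label{eqn: taildown}
\Pr\{G>(n+1)^{-\kappa}2^{nh}\mid N\}\geq(n+1)^{-\kappa}2^{-g_h(N)}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{eqn: arikan} are Arikan's inequalities~\cite{arikan} for the product posterior. They give \eqref{eqn: tailup} by Markov's inequality. By H\"older's inequality, a sum of at most $t$ posterior probabilities is at most $t^s$ times the $\ell_{1/(1-s)}$ norm of the posterior. This is \eqref{eqn: holder}.

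For \eqref{eqn: taildown}, assume $g_h(N)<\infty$ and take minimizers $q_v$ in \eqref{eqn: gprimal}. For each nonempty group, round $q_v$ to an $N(v)$-type on $\supp p_v$, moving each coordinate by at most $1/N(v)$. This changes $N(v)H(q_v)$ and $N(v)D(q_v\|p_v)$ by $O(\log(n+1))$. The passwords having these types in all groups are equally likely. Up to polynomial factors, there are at least $2^{nh}$ of them and their total probability is at least $2^{-g_h(N)}$. In any guessing order, at least half of them have a rank greater than half their number.
\end{proof}

\section{Tail exponents of adaptive guesswork} \label{sec: results}

The quantities of interest are
\begin{align*}
e^{<}(h)&\coloneqq\lim_{n\to\infty}-\tfrac1n\log\,\sup\,\Pr\{G<2^{nh}\},\\
e^{>}(h)&\coloneqq\lim_{n\to\infty}-\tfrac1n\log\,\inf\,\Pr\{G>2^{nh}\},
\end{align*}
where the supremum and infimum are over strategies. The existence of the limits is part of each statement below.

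\subsection{Moments and the lower tail}

For a plan $\pi$, equations \eqref{eqn: gibbs} and \eqref{eqn: psi} give
\begin{equation} \label{eqn: lambda}
\Lambda_\pi(\rho)\coloneqq\log\bbE_\pi\big[2^{\psi_V(\rho)}\big]
=\max_{Q\in\calP(\supp P_\pi)}\big[\rho H_Q(X|V)-D(Q\|P_\pi)\big].
\end{equation}
Let $M(\rho)=\min_\pi\Lambda_\pi(\rho)$ for $\rho\geq0$, and $M(\rho)=\max_\pi\Lambda_\pi(\rho)$ for $-1\leq\rho<0$. This is computed by the risk-sensitive dynamic program of Howard and Matheson~\cite{hm}. Namely, $M=M_o$, where $M_v=\psi_v$ at leaves and
\begin{equation} \label{eqn: bellman}
M_v(\rho)=\min_{a\in\calA(v)}\log\sum_wK_{v,a}(w)2^{M_w(\rho)}
\end{equation}
elsewhere, with $\max$ in place of $\min$ for $\rho<0$.

\begin{proposition}[Moments and lower tail] \label{prop: moments}
For $\rho>0$ and $h>0$,
\[
\lim_{n\to\infty}\tfrac1n\log\inf\bbE[G^\rho]=M(\rho),
\qquad
e^{<}(h)=\max_{0\leq s\leq1}\big[-sh-M(-s)\big].
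\]
Each exponent is attained by assigning plans to the characters in advance.
\end{proposition}

\begin{proof}
Let $v_i$ be the current history of character $i$. By \eqref{eqn: bellman}, under any strategy $\prod_i2^{M_{v_i}(\rho)}$ is a submartingale for $\rho\geq0$ and a supermartingale for $\rho\leq0$. With \eqref{eqn: arikan} this gives the lower bound on the moments, and using a minimizing plan on every character matches it. With \eqref{eqn: holder} it gives
\begin{equation} \label{eqn: lockout}
\Pr\{G\leq t\}\leq t^s\,2^{nM(-s)},
\end{equation}
which is the converse for the lower tail.

For achievability, note that $D(Q\|P_\pi)+sH_Q(X|V)$ is convex in $Q$ for $s\in[0,1]$, since it equals $-H_Q(V)-(1-s)H_Q(X|V)$ plus a linear term. Apply the minimax theorem first to a distribution $\lambda$ on plans and then to the distributions in \eqref{eqn: lambda}. This gives
\begin{equation} \label{eqn: lowerprimal}
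\max_{0\leq s\leq1}\big[-sh-M(-s)\big]=\min_{\lambda,(Q_\pi)}\big[\bar D+\max\{\bar H-h,0\}\big],
\end{equation}
where $\bar D=\sum_\pi\lambda_\pi D(Q_\pi\|P_\pi)$ and $\bar H=\sum_\pi\lambda_\pi H_{Q_\pi}(X|V)$.

Take a minimizer. Use plan $\pi$ on a block of $n\lambda_\pi+O(1)$ characters, and round $Q_\pi$ to a joint type for that block. Up to polynomial factors, all blocks have these types with probability $2^{-n\bar D}$. Given this event and the histories, $\Xvec$ is uniform on a set that the attacker can list, of size $2^{n\bar H}$ up to polynomial factors. Guessing that set first attains \eqref{eqn: lowerprimal}, and the optimal order does at least as well.
\end{proof}

By Markov's inequality, the attacker can achieve the upper-tail exponent
\begin{equation} \label{eqn: emom}
\Emom(h)\coloneqq\sup_{\rho\geq0}\big[\rho h-M(\rho)\big].
\end{equation}
As $\rho\to0$ from either side, $M(\rho)/\rho$ tends to $\min_\pi H_{P_\pi}(X|V)$. This entropy is therefore the threshold between the two tails. In view of Proposition~\ref{prop: moments} and the non-adaptive case, $\Emom$ is the natural candidate for $e^{>}$. We will see that it can be far too small.

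\subsection{The upper tail}

A \emph{group strategy} repeatedly picks one group and applies one probe to all of its members. Both choices may depend on the current group sizes. Each history is expanded at most once, so such a strategy makes at most $J\coloneqq|\calV\setminus\calL|$ decisions, however large $n$ is.

We describe these strategies by a game. A \emph{frontier} is a set $S\subseteq\calV$ obtained from $\{o\}$ by repeatedly replacing a non-leaf $v$ by $\ch(v,a)$ for some $a\in\calA(v)$. For such a replacement, and for $m\in\bbR_+^S$ and $Q\in\calP(\ch(v,a))$, write
\[
S^{v,a}=(S\setminus\{v\})\cup\ch(v,a),\qquad m^{v,Q}=m+m(v)(Q-\indic_v).
\]
Given a penalty $g:\bbR_+^{\calL}\to\bbR\cup\{\infty\}$, set $\Gamma_S(m)=g(m)$ if $S\subseteq\calL$, and otherwise
\begin{equation} \label{eqn: game}
\Gamma_S(m)=\max_{\substack{v\in S\setminus\calL\\ a\in\calA(v)}}\ \inf_{Q\in\calP(\ch(v,a))}
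\Big[m(v)D(Q\|K_{v,a})+\Gamma_{S^{v,a}}(m^{v,Q})\Big].
\end{equation}
The attacker picks a group and a probe. Nature then picks the type of the outputs and pays its divergence. The game ends after at most $J$ moves, and its \emph{value} is $\Gamma[g]\coloneqq\Gamma_{\{o\}}(\indic_o)$.

The passage from an exponential cost to a game against nature is classical~\cite{dmr}. For a general strategy, though, that game has up to $kn$ moves. The next theorem shows that the short game \eqref{eqn: game} already gives the exponent when $g$ is convex. Its converse follows the idea of Blackwell's approachability theorem~\cite{blackwell}, with the regularized potential used in online learning~\cite{ss}. The additional observation is that the linear functions lying below the value of the short game are closed under single-probe updates.

\begin{theorem}[Groups need not be split] \label{thm: groups}
Let $g(m)=\sup_{f\in\calC}\ip{f}{m}$ for a nonempty set $\calC\subseteq\bbR^{\calL}$. For every $n$, some group strategy satisfies
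\begin{equation} \label{eqn: ach}
\bbE\big[2^{-g(N)}\big]\leq(n+1)^{J|\calY|}\,2^{-n\Gamma[g]}.
\end{equation}
If $\calC\subseteq[-b,b]^{\calL}$, then every strategy satisfies
\begin{equation} \label{eqn: conv}
\bbE\big[2^{-g(N)}\big]\geq2^{-n\Gamma[g]-(k+2b^2|\calV|)\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
By induction, $\Gamma_S$ is positively homogeneous, so $\Gamma_{\{o\}}(n\indic_o)=n\Gamma[g]$.

For \eqref{eqn: ach}, suppose that the current group sizes are $m$, on the frontier $S$. Choose a maximizing pair $(v,a)$ in \eqref{eqn: game} and apply $a$ to all of group $v$. If the group is empty, only the frontier changes. The outputs have one of at most $(n+1)^{|\calY|}$ types, and type $Q$ has probability at most $2^{-m(v)D(Q\|K_{v,a})}$. Hence the new sizes $m'$ satisfy
\[
\bbE\big[2^{-\Gamma_{S^{v,a}}(m')}\ \big|\ S,m\big]\leq(n+1)^{|\calY|}\,2^{-\Gamma_S(m)}.
\]
Iterating at most $J$ times gives \eqref{eqn: ach}.

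We now prove \eqref{eqn: conv}. Consider the compact convex set
\[
\calF\coloneqq\big\{f\in[-b,b]^{\calV}:\ \ip{f}{m}\leq\Gamma_S(m)\text{ for all frontiers $S$ and all }m\in\bbR_+^S\big\}.
\]
It has two properties.

First, every $f\in\calC$, extended by $f(v)=-b$ at non-leaves, belongs to $\calF$. The required inequality holds for $S\subseteq\calL$ by the definition of $g$. For any other frontier, take any move $(v,a)$. Since $f(v)=-b$, backward induction gives $\ip{f}{m}\leq\ip{f}{m^{v,Q}}\leq\Gamma_{S^{v,a}}(m^{v,Q})$ for every $Q$. Divergences are nonnegative, so $\ip{f}{m}\leq\Gamma_S(m)$.

Second, let $f\in\calF$, $v\notin\calL$ and $a\in\calA(v)$. Let $f'$ agree with $f$ except that
\begin{equation} \label{eqn: update}
f'(v)=-\log\sum_wK_{v,a}(w)2^{-f(w)}.
\end{equation}
Then $f'\in\calF$. Indeed, $f'(v)\in[-b,b]$, and the inequalities for frontiers not containing $v$ are unchanged. If $v\in S$, then \eqref{eqn: gibbs}, the inequality for $f$ on $S^{v,a}$, and \eqref{eqn: game} give
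\[
\ip{f'}{m}=\min_Q\big[m(v)D(Q\|K_{v,a})+\ip{f}{m^{v,Q}}\big]\leq\Gamma_S(m).
\]

Put $\eta=\sqrt n$. For every $m\in\bbR_+^{\calV}$, whether or not it is supported on a frontier, define
\begin{equation} \label{eqn: potential}
\Phi(m)\coloneqq\max_{f\in\calF}\Big[\ip{f}{m}-\frac\eta2\sum_{v\in\calV}\big(b-f(v)\big)^2\Big],
\end{equation}
and let $f_m$ be the maximizer. On $[-b,b]^{\calV}$, the objective is strictly increasing in each coordinate of $f$. The update \eqref{eqn: update} stays in $\calF$, so it cannot increase a coordinate of $f_m$. Thus
\begin{equation} \label{eqn: sub}
\sum_wK_{v,a}(w)2^{-f_m(w)}\geq2^{-f_m(v)}\qquad\text{for all }v\notin\calL,\ a\in\calA(v).
\end{equation}

By strong concavity, the objective in \eqref{eqn: potential} at any $f\in\calF$ is at most $\Phi(m)-\frac\eta2\|f-f_m\|^2$. Moving one character from $v$ to $w$ changes $m$ by $\Delta=\indic_w-\indic_v$, and $\|\Delta\|^2=2$. Therefore
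\begin{align}
\Phi(m+\Delta)&\leq\Phi(m)+\ip{f_m}{\Delta}+\sup_f\Big[\ip{f-f_m}{\Delta}-\frac\eta2\|f-f_m\|^2\Big]\notag\\
&\leq\Phi(m)+f_m(w)-f_m(v)+1/\eta. \label{eqn: smooth}
\end{align}

Now fix any strategy. Let $N_j$ be the vector of group sizes after $j$ probes, held constant once probing ends, so that $N_0=n\indic_o$ and $N_{kn}=N$. Whichever character and probe are selected, \eqref{eqn: sub} and \eqref{eqn: smooth} give
\[
\bbE\big[2^{-\Phi(N_{j+1})}\ \big|\ \text{past}\big]\geq2^{-\Phi(N_j)-1/\eta}.
\]
Hence $\bbE[2^{-\Phi(N)}]\geq2^{-\Phi(N_0)-kn/\eta}$. The definition of $\calF$, applied to the frontier $\{o\}$, gives $\Phi(N_0)\leq n\Gamma[g]$. The first property of $\calF$ gives $g(N)\leq\Phi(N)+2\eta b^2|\calV|$. Together these prove \eqref{eqn: conv}.
\end{proof}

\begin{remark}
The proof uses only the tree and the kernels $K_{v,a}$. It therefore applies to $n$ independent copies of any finite-horizon decision process with finitely many states and actions. Convexity of $g$ cannot be dropped. If two probes at the root lead surely to leaves $w_1$ and $w_2$, and $g(m)=\min\{m(w_1),m(w_2)\}$, then group strategies give $g(N)=0$, while splitting the group gives $\lfloor n/2\rfloor$.
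\end{remark}

To apply the theorem to guesswork, put $\bar h(v)=\log|\supp p_v|$ at leaves and
\[
\bar h(v)=\min_{a\in\calA(v)}\ \max_{w\in\ch(v,a)}\bar h(w)
\]
elsewhere, and let $h_{\max}=\bar h(o)$. Some plan always leaves at most $2^{h_{\max}}$ candidates for a character. For $h\geq h_{\max}$, the attacker can thus make $\Pr\{G>2^{nh}\}$ equal to zero. The following theorem covers all other $h$.

\begin{theorem}[Upper-tail exponent] \label{thm: upper}
Let $E(h)\coloneqq\Gamma[g_h]$ be the value of the game \eqref{eqn: game} with the penalty \eqref{eqn: g}. The function $E$ is convex, and for every $h<h_{\max}$,
\[
e^{>}(h)=E(h)<\infty.
\]
For every $n$, some group strategy has $\Pr\{G>2^{nh}\}\leq(n+1)^{J|\calY|}2^{-nE(h)}$.
\end{theorem}

\begin{proof}
The last statement follows from \eqref{eqn: tailup} and \eqref{eqn: ach}.

We next show that $E$ is convex and is finite below $h_{\max}$. For distributions $m$, we have $g_h(m)=\sup_{\rho\geq0}[\rho h-\ip{\psi(\rho)}{m}]$, which is nonnegative and jointly convex in $(h,m)$. In \eqref{eqn: game}, substitute $z=m(v)Q$. The divergence term becomes
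\[
\sum_wz(w)\log\frac{z(w)}{m(v)K_{v,a}(w)},
\]
which is jointly convex in $(z,m)$. The vector $m^{v,Q}$ and the constraint $\sum_wz(w)=m(v)$ are linear in $(z,m)$. Partial minimization and maxima preserve convexity, so by induction $\Gamma_S(m)$ is jointly convex in $(h,m)\in\bbR\times\calP(S)$. In particular, $E$ is convex.

For finiteness, nature can keep all the mass on a single history, always moving it to a child $w$ with $\bar h(w)\geq h_{\max}$. Each such move has finite cost. At the resulting leaf, the uniform distribution on the support is feasible in \eqref{eqn: gprimal}. Thus $E$ is finite, and hence continuous, on $(-\infty,h_{\max})$.

For the converse, we truncate the range of $\rho$ so that \eqref{eqn: conv} applies. Fix $\delta>0$ with $h+2\delta<h_{\max}$, and fix $R$ with $R\delta>E(h+2\delta)$. Let $\tilde g$ be defined like $g_{h+2\delta}$ in \eqref{eqn: g}, but with $\rho\in[0,R]$. Then $\tilde g\leq g_{h+2\delta}$, so $\Gamma[\tilde g]\leq E(h+2\delta)$. By \eqref{eqn: conv}, uniformly over strategies,
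\begin{equation} \label{eqn: trunc}
\bbE\big[2^{-\tilde g(N)}\big]\geq2^{-nE(h+2\delta)-O(\sqrt n)}.
\end{equation}

The function $\varphi(\rho)=\rho n(h+\delta)-\ip{\psi(\rho)}{N}$ is concave and vanishes at $0$. If $\varphi(R)\geq0$, then $\tilde g(N)\geq nR\delta$. If $\varphi(R)<0$, then $\varphi$ is negative beyond $R$, so $g_{h+\delta}(N)=\max_{[0,R]}\varphi\leq\tilde g(N)$. In both cases
\[
2^{-\tilde g(N)}\leq2^{-g_{h+\delta}(N)}+2^{-nR\delta}.
\]
By the choice of $R$, the last term is negligible in \eqref{eqn: trunc}. For $n$ so large that $(n+1)^\kappa\leq2^{n\delta}$, we apply \eqref{eqn: taildown} at $h+\delta$ and obtain
\[
\Pr\{G>2^{nh}\}\geq(n+1)^{-\kappa}\,\bbE\big[2^{-g_{h+\delta}(N)}\big]\geq2^{-nE(h+2\delta)-O(\sqrt n)}
\]
for all large $n$ and every strategy. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

With a single compulsory probe, the game has one move and gives $\min_Q[D(Q\|P_Y)+g_h(Q)]$, where $P_Y$ is the law of the output. This is the upper-tail exponent of~\cite[Theorem~2]{gmt}. The one-move case also shows which attackers the moment bound describes. Call a strategy \emph{one-pass} if it finishes with each character before starting the next. Its plan for a character may still depend on all earlier observations.

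\begin{corollary}[One-pass attackers] \label{cor: onepass}
For $h<h_{\max}$, the optimal upper-tail exponent among one-pass strategies is $\Emom(h)$.
\end{corollary}

\begin{proof}
Regard each plan as a single probe whose output is the final history. One-pass strategies are the strategies of this new model, which has $k=1$ and the same $h_{\max}$. Let $K_\pi$ be the law of $V$ under $\pi$. By Theorem~\ref{thm: upper}, the minimax theorem and \eqref{eqn: gibbs}, the exponent is
\[
\max_\pi\inf_Q\big[D(Q\|K_\pi)+g_h(Q)\big]=\max_\pi\sup_{\rho\geq0}\big[\rho h-\Lambda_\pi(\rho)\big]=\Emom(h). \qedhere
\]
\end{proof}

\subsection{Evaluating the exponent}

For a function $F$ on $[0,\infty)$, let $\conv F$ be its greatest convex minorant. We modify \eqref{eqn: bellman} by taking this envelope at every history. Put $\widehat M_v=\psi_v$ at leaves, and elsewhere
\begin{equation} \label{eqn: envelope}
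\widehat M_v=\conv\Big(\min_{a\in\calA(v)}L_{v,a}\Big),\qquad
L_{v,a}(\rho)=\log\sum_wK_{v,a}(w)2^{\widehat M_w(\rho)}.
\end{equation}
Each $\widehat M_v$ is convex and lies between $0$ and $\rho\log|\calX|$, so it is continuous on $[0,\infty)$.

Call the model \emph{flat} if the posterior at every leaf is uniform on its support. This holds, for example, when $P$ is uniform and each probe reveals a function of the character, possibly through an erasure channel.

\begin{theorem}[Convex-envelope recursion] \label{thm: envelope}
For $h<h_{\max}$,
\[
\sup_{\rho\geq0}\big[\rho h-M_o(\rho)\big]\ \leq\ e^{>}(h)\ \leq\ \sup_{\rho\geq0}\big[\rho h-\widehat M_o(\rho)\big].
\]
If the model is flat, the second inequality is an equality.
\end{theorem}

\begin{proof}
The first inequality is the moment bound \eqref{eqn: emom}. For a distribution $m$ on a frontier $S$, let $\varphi_m(\rho)=\rho h-\ip{\widehat M(\rho)}{m}$, which is concave. We show by backward induction that $\Gamma_S(m)\leq\sup_\rho\varphi_m(\rho)$ for the penalty $g_h$, with equality in the flat case. Equality holds by definition if $S\subseteq\calL$. For a move $(v,a)$, the minimax theorem and \eqref{eqn: gibbs} give
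\begin{equation} \label{eqn: onestep}
\inf_Q\Big[m(v)D(Q\|K_{v,a})+\sup_\rho\varphi_{m^{v,Q}}(\rho)\Big]
=\sup_\rho\Big[\varphi_m(\rho)-m(v)\big(L_{v,a}(\rho)-\widehat M_v(\rho)\big)\Big].
\end{equation}
Since $L_{v,a}\geq\widehat M_v$, the inequality follows.

Now let the model be flat. By the induction hypothesis, $\Gamma_S(m)$ is the maximum of \eqref{eqn: onestep} over the moves. Call $\rho$ a \emph{contact point} if $\widehat M_v(\rho)=\min_aL_{v,a}(\rho)$ for some $v\in S\setminus\calL$. At each contact point, \eqref{eqn: onestep} gives $\Gamma_S(m)\geq\varphi_m(\rho)$. The contact points form a closed set containing $0$.

The convex envelope of a continuous function is affine near any interior point where it lies strictly below the function; otherwise a short chord would raise it. At a leaf, flatness gives $\widehat M_v(\rho)=\rho\bar h(v)$. Hence $\varphi_m$ is affine on every interval without contact points. Its supremum over such a maximal interval is its value at an endpoint, which is a contact point, unless the interval is unbounded and $\varphi_m(\rho)\to\infty$.

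It remains to treat that last case. Induction in \eqref{eqn: envelope} shows that both $\widehat M_v(\rho)$ and $\min_aL_{v,a}(\rho)$ lie between $\rho\bar h(v)-C$ and $\rho\bar h(v)$, for a constant $C$. Their difference is thus bounded. If $\varphi_m$ is unbounded above, \eqref{eqn: onestep} then gives $\Gamma_S(m)=\infty$, as required.
\end{proof}

An envelope taken only at the root would not change the Legendre transform. The gain comes from the envelopes at later histories, and it can be arbitrarily large.

\begin{proposition}[Unbounded gap] \label{prop: gap}
For every integer $L\geq1$, there is a flat model with three probes, any two of which may be applied to each character in turn, and an $h<h_{\max}$ such that
\[
\Emom(h)\leq2\qquad\text{and}\qquad e^{>}(h)\geq\tfrac38L-1.
\]
\end{proposition}

\begin{proof}
Let $X=(B,U,Z)$ be uniform, where $B$ is a bit and $U,Z$ are strings of $2L$ bits. Let $k=2$, with repetitions allowed. All three probes reveal $B$. In addition, probe $0$ reveals $U$, and probe $1$ reveals the first $L+B$ bits of $Z$. Probe $2$ acts like probe $1$ if $B=1$. If $B=0$, it reveals all of $Z$ with probability $1-2^{-L}$, and otherwise fails and reveals none of $Z$.

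A history containing probe $0$ leaves at most $2L$ unknown bits, and any other history leaves at least $2L$. So after probe $1$ or $2$ it is best to use probe $0$, and the result is the same as if probe $0$ had come first. It follows that $h_{\max}=L$ and, for $\rho\geq0$,
\[
2^{M(\rho)}=\tfrac12\,2^{\rho(L-1)}+\tfrac12\min\big\{2^{\rho L},\ 1-2^{-L}+2^{(2\rho-1)L}\big\}.
\]
Take $h=L-\frac14$. For $\rho\leq1$, the first term gives $\rho h-M(\rho)\leq1+\frac34\rho$. For $\rho\geq1$, the minimum equals $2^{\rho L}$, so $\rho h-M(\rho)\leq1$. Hence $\Emom(h)\leq2$.

Now apply probe $0$ to every character, and let $n_1$ be the number with $B=1$. If $n_1\geq n/4$, apply probe $1$ everywhere. This leaves $nL-n_1\leq nh$ unknown bits, so $G\leq2^{nh}$. Otherwise apply probe $2$ everywhere. If it fails $F$ times, there remain $n_1(L-1)+2LF$ unknown bits, and this exceeds $nh$ only if $F>3n/8$. By a union bound over the set of failures, that has probability at most $2^n2^{-3nL/8}$.
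\end{proof}

\subsection{A shared budget}

Suppose now that probe $a$ has a cost $c(a)\geq0$, and let $c(v)$ be the total cost of history $v$. Besides the restrictions of Section~\ref{sec: model}, the final histories must always satisfy $\sum_ic(v_i)\leq\beta n$, where $\beta>0$. We assume that every non-leaf history permits a free probe, ``stop'', which reveals nothing and leads to a leaf. Put
\[
\Lambda_\pi(\rho,\theta)=\log\bbE_\pi\big[2^{\psi_V(\rho)+\theta c(V)}\big].
\]
The strategy for the moments below adjusts a price by online gradient steps~\cite{zinkevich}, as is done in online allocation~\cite{blm}.

\begin{theorem}[Shared budget] \label{thm: shared}
Under the shared budget, for $\rho>0$ and $h>0$,
\begin{align}
\lim_{n\to\infty}\tfrac1n\log\inf\bbE[G^\rho]&=\sup_{\theta\geq0}\Big[\min_\pi\Lambda_\pi(\rho,\theta)-\theta\beta\Big], \label{eqn: sharedmom}\\
e^{<}(h)&=\sup_{0\leq s\leq1,\ \theta\geq0}\Big[-sh-\theta\beta-\max_\pi\Lambda_\pi(-s,-\theta)\Big]. \label{eqn: sharedlow}
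\end{align}
\end{theorem}

\begin{proof}
Let $T=\beta n-\sum_ic(v_i)\geq0$ be the unspent budget. Multiply the lower bound in \eqref{eqn: arikan} by $2^{-\theta T}\leq1$, and the upper bound in \eqref{eqn: holder} by $2^{\theta T}\geq1$. The martingale argument of Proposition~\ref{prop: moments}, with leaf values $\psi_v(\rho)+\theta c(v)$ and $\psi_v(-s)-\theta c(v)$ respectively, gives both converses.

The same two uses of the minimax theorem as before turn the right side of \eqref{eqn: sharedlow} into the minimum in \eqref{eqn: lowerprimal}, with the added constraint $\sum_\pi\lambda_\pi\bbE_{Q_\pi}[c(V)]\leq\beta$. Run the strategy given there on $n-n_0$ characters, stopping if the next probe would exceed the budget. On the event that the prescribed types occur, the cost is at most $\beta(n-n_0)+O(1)$. This is within the budget for a large enough constant $n_0$. Guessing the most likely values of the other $n_0$ characters loses only a constant factor in probability. This proves \eqref{eqn: sharedlow}.

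For \eqref{eqn: sharedmom}, let $\mu\geq0$ be its right side. Put $\Theta=\rho\log|\calX|/\beta$ and $\bar c=\max_vc(v)$. Treat the characters in order, starting from the price $\theta_1=0$. On character $i$, use a plan minimizing $\Lambda_\pi(\rho,\theta_i)$, and set $\xi_i=c(v_i)-\beta$. Let $\theta_{i+1}$ be the point of $[0,\Theta]$ nearest to $\theta_i+\xi_i/\sqrt n$. Let $\tau$ be the first time at which all characters have been treated or less than $\bar c$ of the budget remains. Apply ``stop'' to any remaining characters. By the choice of plans,
\[
Z_j=\prod_{i\leq\min\{j,\tau\}}2^{\psi_{v_i}(\rho)+\theta_i\xi_i-\mu}
\]
is a supermartingale, so $\bbE[Z_n]\leq1$.

For $\theta\in[0,\Theta]$ we have $(\theta_{i+1}-\theta)^2\leq(\theta_i-\theta)^2+2(\theta_i-\theta)\xi_i/\sqrt n+\xi_i^2/n$. Summing gives
\[
\sum_{i\leq\tau}\theta_i\xi_i\geq\theta\sum_{i\leq\tau}\xi_i-O(\sqrt n).
\]
If $\tau=n$, take $\theta=0$. If $\tau<n$, then $\sum_{i\leq\tau}\xi_i>\beta(n-\tau)-\bar c$, and we take $\theta=\Theta$. In both cases $\sum_{i\leq\tau}\theta_i\xi_i\geq(n-\tau)\rho\log|\calX|-O(\sqrt n)$. Each remaining character has $\psi_{v_i}(\rho)\leq\rho\log|\calX|$, so
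\[
2^{\ip{\psi(\rho)}{N}}\leq Z_n\,2^{n\mu+O(\sqrt n)}.
\]
Taking expectations and using \eqref{eqn: arikan} completes the proof.
\end{proof}

\section{Application to password guessing}

We return to per-character budgets. Suppose first that a system locks after $t$ attempts. Setting $s=1$ in \eqref{eqn: lockout} shows that every adaptive attacker succeeds with probability at most $tp_*^n$, where $p_*=2^{M(-1)}$ is the best probability of guessing one character in one attempt. If $p_*<1$, a length $n\geq\log(t/\delta)/\log(1/p_*)$ therefore keeps the success probability at most $\delta$. The min-entropy rule of~\cite{gmt} thus remains valid, provided it is evaluated for the best plan.

The situation is different for an attacker who can afford a large offline search. Let each character be uniform on $\{0,1\}^{2\ell}$, and let it be probed twice. One probe is an erasure channel that reveals the whole character with probability $1-\epsilon$, where $0<\epsilon<\frac12$. The other always reveals the first $\ell$ bits. This model is flat and has $h_{\max}=\ell$. Write $h=u\ell$, and assume $2\epsilon/(1+2\epsilon)\leq u<1$.

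At the history $v$ consisting of one erasure,
\[
\widehat M_v(\rho)=\conv\min\big\{\rho\ell,\ \log(1-\epsilon+\epsilon2^{2\rho\ell})\big\}.
\]
This envelope follows the second function up to the point $\rho_*$ where its slope is $\ell$. Beyond that point it equals $\rho\ell-d(\frac12\|\epsilon)$. Starting with the half-revealing probe gives at best $\log(1-\epsilon+\epsilon2^{\rho\ell})$. Since $\widehat M_v(\rho)\leq\rho\ell$, it follows that $\widehat M_o=\log(1-\epsilon+\epsilon2^{\widehat M_v})$.

The slope of $\widehat M_o$ at $\rho_*$ is $2\epsilon\ell/(1+2\epsilon)$. The supremum in Theorem~\ref{thm: envelope} is therefore attained at some $\rho\geq\rho_*$, and it equals
\[
e^{>}(h)=d(u\|\epsilon)+u\,d(\tfrac12\|\epsilon).
\]
The two terms have a simple meaning. If at most $un$ characters are erased in the first round, the half-revealing probe makes success certain. Otherwise the attacker uses the erasure probe again, and nature must pay a second time to erase more than $un/2$ of them.

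By Corollary~\ref{cor: onepass}, a one-pass attacker achieves only the exponent of the better of the two useful plans,
\[
\Emom(h)=\max\big\{d(u\|\epsilon),\ d(u/2\,\|\,\epsilon^2)\big\}.
\]
For one-byte characters ($\ell=4$), $\epsilon=0.1$ and a search of size $2^{3n}$, these formulas give $e^{>}(3)\approx2.27$ and $\Emom(3)\approx1.72$. An analysis based on moments would overstate the attacker's probability of failure by a factor of about $2^{0.55n}$.

\section{Conclusion}

For i.i.d.\ passwords on a finite alphabet, with finitely many probes and a fixed budget per character, we determined the optimal exponents of the positive moments and of both tails of guesswork. The moments and the lower tail reduce to problems about one character. The upper tail is the value of a game of bounded length, and Markov's inequality can miss it by an arbitrarily large factor.

Two questions remain open. For models that are not flat, the formula is a nested optimization, and we do not know whether it can be evaluated efficiently. Under a shared budget, the attacker may need to split groups, so Theorem~\ref{thm: groups} does not apply and we do not know the upper-tail exponent.

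\begin{thebibliography}{BCCDM19}

\bibitem[Ari96]{arikan} E.~Arikan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Trans. Inf. Theory} 42(1), 1996.

\bibitem[BCCDM19]{beirami} A.~Beirami, R.~Calderbank, M.~M.~Christiansen, K.~R.~Duffy and M.~M\'edard. A characterization of guesswork on swiftly tilting curves. \emph{IEEE Trans. Inf. Theory} 65(5), 2019.

\bibitem[Bla56]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6(1), 1956.

\bibitem[BLM23]{blm} S.~R.~Balseiro, H.~Lu and V.~Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. \emph{Operations Research} 71(1), 2023.

\bibitem[BP15]{bp} M.~Boreale and F.~Pampaloni. Quantitative information flow under generic leakage functions and adaptive adversaries. \emph{Logical Methods in Computer Science} 11(4), 2015.

\bibitem[CD13]{cd} M.~M.~Christiansen and K.~R.~Duffy. Guesswork, large deviations, and Shannon entropy. \emph{IEEE Trans. Inf. Theory} 59(2), 2013.

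\bibitem[CK11]{ck} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem[DMR96]{dmr} P.~Dai Pra, L.~Meneghini and W.~J.~Runggaldier. Connections between stochastic control and dynamic games. \emph{Math. Control Signals Systems} 9, 1996.

\bibitem[GMT26]{gmt} A.~Girish, A.~P.~Motter and E.~Telatar. Tail exponents of conditional guesswork via the method of types. arXiv:2608.17949, 2026.

\bibitem[Hay09]{hayashi} M.~Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Trans. Inf. Theory} 55(8), 2009.

\bibitem[HM72]{hm} R.~A.~Howard and J.~E.~Matheson. Risk-sensitive Markov decision processes. \emph{Management Science} 18(7), 1972.

\bibitem[KB07]{kb} B.~K\"opf and D.~Basin. An information-theoretic model for adaptive side-channel attacks. \emph{Proc. ACM CCS}, 2007.

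\bibitem[KTH22]{kth} J.~Komiyama, T.~Tsuchiya and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{Proc. NeurIPS}, 2022.

\bibitem[Li19]{li} J.~Li. Large deviations for conditional guesswork. \emph{Statistics \& Probability Letters} 153, 2019.

\bibitem[Mas94]{massey} J.~L.~Massey. Guessing and entropy. \emph{Proc. IEEE ISIT}, 1994.

\bibitem[Nak19]{nakiboglu} B.~Nakibo\u{g}lu. The sphere packing bound for DSPCs with feedback \`a la Augustin. \emph{IEEE Trans. Commun.} 67(11), 2019.

\bibitem[NAV13]{nav} S.~Nitinawarat, G.~K.~Atia and V.~V.~Veeravalli. Controlled sensing for multihypothesis testing. \emph{IEEE Trans. Autom. Control} 58(10), 2013.

\bibitem[NRS99]{nrs} N.~Nisan, S.~Rudich and M.~Saks. Products and help bits in decision trees. \emph{SIAM J. Comput.} 28(3), 1999.

\bibitem[Sha03]{shaltiel} R.~Shaltiel. Towards proving strong direct product theorems. \emph{Computational Complexity} 12, 2003.

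\bibitem[Sha12]{ss} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning} 4(2), 2012.

\bibitem[Sio58]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8(1), 1958.

\bibitem[VS10]{vs} N.~Veyrat-Charvillon and F.-X.~Standaert. Adaptive chosen-message side-channel attacks. \emph{Proc. ACNS}, 2010.

\bibitem[Zin03]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{Proc. ICML}, 2003.

\end{thebibliography}

\end{document}
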